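# Estimating Stationary Disturbances through Unstable Zeros: An Order-Sharp Rate–Distortion Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online estimation of an input disturbance for a known single-input single-output linear system with unstable zeros and no imaginary zeros. The problem reduces to the plants $b(s)/(s+1)^n$. The disturbance is bounded, Lipschitz and stationary. No model of it is assumed, and its entropy may be infinite. The measurement noise is bounded by $\delta$ and is otherwise arbitrary.

Let $R$ be the rate–distortion function of the disturbance. We prove that the least causal mean-square error, integrated over the numerators $b$ of fixed degree with roots in a compact part of the open right half-plane, is at most a constant times $R(\delta)/\log(1/\delta)+\delta^c$. The first term, capped at one, has the correct worst-case order. Without noise, the least rate–distortion dimension that forces a small error $\epsilon$ on all plants with a zero in a compact set $K$ is comparable to $\epsilon/(1+\log^+(1/\operatorname{cap}K))$. Dimension zero permits exact estimation unless a zero lies in a polar set, while an arbitrarily small positive dimension allows an open set of exceptions.

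A finite-dimensional observer, given no disturbance model, approaches the upper bounds in time average as its order increases. It also yields an output feedback.

**Keywords:** Disturbance observer, logarithmic capacity, measurement noise, non-minimum phase, rate–distortion function.

## 1 Introduction

A disturbance observer works with the measured output and with whatever is known about the disturbance beforehand. The extended state observer [2] needs little more than a bound on the derivative, but it relies on high gain, which unstable zeros obstruct. An internal model [3] tolerates unstable zeros, but it needs the disturbance dynamics. Feng and Guo [1] joined the two mechanisms in their extended dynamics observer.

They also made observability relative to a class of disturbances and settled two extreme cases. For the class of all bounded Lipschitz signals, the plant must have no zeros [1, Lemma 2.1]. For the outputs of a linear exosystem with matrix $G$, the zeros need only avoid $\sigma(G)$ [1, Lemma 2.2]. They concluded that enough prior information can make an unobservable disturbance estimable. This leaves open how much is enough. They also left the analysis of measurement noise and the online computation of the disturbance dynamics to future work.

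For unrestricted inputs the obstruction is classical [4], and its cost to linear filters is well understood [5]. It can be avoided by accepting a delay [6] or by adapting an internal model of the input [7]. Bin and Marconi [8] identify nonlinear models online, for plants in a canonical form without zeros. Nonlinear prediction is known to improve on linear prediction for non-Gaussian non-minimum-phase time series [9], and the effect of unstable zeros on differential entropy is studied in [10]. These works do not bound the causal error for a general disturbance.

Consider the system
$$\dot x(t)=Ax(t)+B[d(t)+u(t)],\qquad y(t)=Cx(t)+w(t),\tag{1.1}$$
where $u$ is the control, $d$ is the disturbance and $w$ is bounded noise. The plant is known and has no imaginary zeros. Let $b$ be the monic polynomial formed from its $k$ unstable zeros, which lie in a fixed compact set. Let $d$ be bounded, Lipschitz and stationary, with rate–distortion function $R$. Section 2 defines the optimal mean-square error $\mathcal E(b,\delta)$ at noise level $\delta$. We prove the following.

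- **A transmission zero condition (Theorem 4.1).** For each $N\ge2$ and $\delta\le1/2$, the disturbance determines a matrix $G$ of order $kN$ with the following property. Every plant with $|\det b(G)|>M^N\delta^\alpha$ has error at most $M(R(\delta)+\delta^\alpha)/N$. Here $M$ and $\alpha$ do not depend on the disturbance.
- **The error of a typical plant (Theorems 4.2 and 5.1).** We have
$$\int\mathcal E(b,\delta)\,db\le M\Big(\frac{R(\delta)}{\log(1/\delta)}+\delta^c\Big).\tag{1.2}$$
 Conversely, a disturbance of entropy at most $h_0$ can force an error of order $\min\{1,h_0/\log(1/\delta)\}$ on all these plants at once.
- **The exceptional zeros (Theorems 4.3 and 5.2).** Without noise, the size of the set of zeros that a disturbance can defeat is governed by logarithmic capacity, with matching bounds.

The quantity that matters is thus the information rate of the disturbance at the resolution of the sensor. No dynamic model is needed: the observer of Section 6 approaches $\mathcal E$ without one.

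The main step compares $N$ plants driven by one disturbance. Each plant that fails accounts for a separate share of the information rate, and about $\log(1/\delta)$ shares can be told apart at resolution $\delta$. The idea that distinct expanding directions contribute separately to entropy comes from Ledrappier and Young [11]. Here the zeros of the plants play the part of Lyapunov exponents, and the argument has to survive noise and infinite entropy.

Section 2 formulates the problem, and Section 3 proves the comparison inequality. Sections 4 and 5 contain the upper and lower bounds. Sections 6 and 7 give the observer and the feedback. Section 8 presents an example, and Section 9 concludes.

Logarithms and entropies are in base 2. We write $H$ for Shannon entropy, $H_2$ for binary entropy, $I$ for mutual information, and $h(d)$ for the Kolmogorov–Sinai entropy of a stationary process per unit time. A stable filter is identified with its impulse response, and $\|F\|$ is the total variation of that response. The resultant is denoted by $\operatorname{Res}$ and the logarithmic capacity by $\operatorname{cap}$. Unless stated otherwise, the positive constants $M$ and $c$ depend only on $\Lambda,k,n$ below and may change between lines.

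## 2 Disturbance information and observability

Fix $1\le k<n$ and a compact set $\Lambda\subset\{\operatorname{Re}s>0\}$ that is symmetric about the real axis. Let $\mathcal P$ be the set of real monic polynomials of degree $k$ with all roots in $\Lambda$. We assume that $\mathcal P$ is nonempty, and we write $db$ for Lebesgue measure on the coefficients.

**Assumption 2.1.** The system $(A,B,C)$ is minimal of order $n$. Its transfer function is $b_-(s)b(s)/a(s)$, where $a(s)=\det(s-A)$, $b_-$ is Hurwitz or a nonzero constant, and $b\in\mathcal P$.

Two stable proper filters produce the residual
$$r=\frac{a(s)}{b_-(s)(s+1)^n}\,y-P_b(s)u,\qquad P_b(s)=\frac{b(s)}{(s+1)^n}.\tag{2.1}$$
Up to an exponentially decaying term, and for any control,
$$r=P_bd+\delta\eta,\qquad\|\eta\|_\infty\le1.\tag{2.2}$$
Here $\delta$ is any upper bound for $\|w\|_\infty$ times the norm of the first filter in (2.1).

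After scaling, the disturbance lies in
$$\mathbb D=\{d:\mathbb R\to[-1,1]\ \mid\ d\text{ is 1-Lipschitz}\},$$
which is compact under locally uniform convergence. A *stationary disturbance* is a translation-invariant probability law $\mu$ on $\mathbb D$. It need not be ergodic.

Let $\mathbb B$ be the unit ball of $L^\infty(\mathbb R)$ with the weak-star topology. Let $\mathcal J(\mu)$ be the compact set of invariant laws on $\mathbb D\times\mathbb B$ with first marginal $\mu$. The noise may therefore depend on the disturbance in any stationary way.

For $r$ as in (2.2), put $v_i=(s+1)^{-i}r$, $i\ge1$. The kernels $t^{i-1}e^{-t}$ span a dense subspace of $L^1(0,\infty)$. Hence $\mathcal Z_t=\sigma(v_1(t),v_2(t),\dots)$ is the $\sigma$-algebra generated by the past of $r$.

**Definition 1.** The optimal error is
$$\mathcal E(b,\delta)=\sup_{\nu\in\mathcal J(\mu)}\mathbb E_\nu\operatorname{Var}\big(d(0)\mid\mathcal Z_0\big).$$

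For the plant $P_b$ in its stationary regime, this is the least error of any causal estimate under the least favourable noise. Without noise, $\mathcal Z_0$ is generated by the past of $b(d/dt)d$, so $\mathcal E(b,0)$ does not depend on $n$.

**Definition 2.** The rate–distortion function of $d$ is
$$R(\delta)=\limsup_{T\to\infty}\frac1T\inf\Big\{I(d;g)\ \Big|\ \mathbb E\int_0^T|d-g|\,dt\le T\delta\Big\},$$
where $g$ ranges over random functions on $[0,T]$. The lower and upper limits of $R(\delta)/\log(1/\delta)$ as $\delta\to0$ are denoted by $\underline{\dim}\,d$ and $\overline{\dim}\,d$.

These are the rate–distortion dimensions of [12, 13]. The Lipschitz bound makes $R(\delta)$ finite for $\delta>0$.

**Lemma 2.1.** *(i) For each $\nu$, the expected conditional variance in Definition 1 equals $\inf_f\mathbb E_\nu|d(0)-f|^2$, where $f$ ranges over polynomials in finitely many $v_i(0)$.*

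*(ii) The function $\mathcal E\le1$ is nondecreasing in $\delta$ and upper semicontinuous in $(b,\delta)$.*

*(iii) If $d$ and $g$ are jointly stationary with paths in $\mathbb D$ and $|d-g|\le\delta/2$, then $R(\delta)\le h(g)$. In particular $R(\delta)\le h(d)$.*

*Proof.* Part (i) follows from martingale convergence and the Weierstrass theorem. Each expectation in (i) is continuous in $(b,\delta,\nu)$, and $\mathcal J(\mu)$ is compact. This gives the semicontinuity. Monotonicity follows by scaling $\eta$.

For (iii), partition $\mathbb D$ into finitely many sets on which the restriction to $[0,1]$ varies by at most $\delta/2$. Encode $g$ on successive unit intervals by its cell. The code reproduces $d$ within $\delta$ and has entropy at most $Th(g)+o(T)$. ∎

## 3 An information inequality for a family of plants

Put $\alpha=1/(4n+4)$, and let $0<\delta\le1/2$. Let $V_b$ be the space of real solutions of $b(d/dt)v=0$. A random variable is *$\varepsilon$-known at time $t$* if it differs by at most $\varepsilon$ from a $\mathcal Z_t$-measurable one.

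We use the noncausal high-gain inverse
$$K_\omega(s)=\frac{(s+1)^n}{b(s)}\Big(\frac{\omega}{s+\omega}\Big)^{n+1},\qquad\omega\ge1,\tag{3.1}$$
with its integrable two-sided impulse response.

**Lemma 3.1.** *For $b\in\mathcal P$ the following assertions hold.*

*(i) $|K_\omega r-d|\le M(1/\omega+\omega^n\delta)$.*

*(ii) If a finite real measure $F$ on $[0,\infty)$ satisfies $F*v=0$ for all $v\in V_b$, then $(F*d)(t)$ is $M\|F\|\delta^{4\alpha}$-known at time $t$.*

*(iii) There is $\tau>0$, depending only on $\mathcal P$, with the following property. For each $m\ge1$ there are finitely many $s_i\ge0$ and real $c_i$ such that*
$$\sum_i|c_i|\le8^{-m},\qquad v(-m\tau)=\sum_ic_iv(-s_i)\quad\text{for all }v\in V_b.$$

*Proof.* The filter $K_\omega P_b=(\omega/(s+\omega))^{n+1}$ reproduces $d$ within $(n+1)/\omega$. Each factor $\omega(s+1)/(s+\omega)$ has norm at most $2\omega$, and the anticausal response of $1/b$ has norm at most $M$. So $\|K_\omega\|\le M\omega^n$, and (i) follows.

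On $t<0$ the response of $K_\omega$ coincides with an element of $V_b$. Therefore $F*K_\omega$ vanishes on $t<0$, and $(F*K_\omega*r)(t)$ is $\mathcal Z_t$-measurable. Part (i) with $\omega=\delta^{-1/(n+1)}$ gives (ii).

Give $V_b$ the norm $\sup_{t\le0}|v(t)|$. By compactness of $\mathcal P$, evaluation at $-t$ has norm at most $Me^{-ct}$. Choose $\tau$ so that this is at most $8^{-m}$ at $t=m\tau$ for all $m\ge1$. The dual unit ball is the absolutely convex hull of the evaluations at nonpositive times, since these form a compact set together with $0$. This proves (iii). ∎

For a bounded real random variable $\xi$ and a $\sigma$-algebra $\mathcal Z$, define
$$\Phi(\xi\mid\mathcal Z)=\mathbb E\int_{\mathbb R}H_2\big(\mathbb P(\xi\le y\mid\mathcal Z)\big)\,dy.$$
This is a conditional form of the cumulative paired entropy [14].

**Lemma 3.2.** *The functional $\Phi(\cdot\mid\mathcal Z)$ is a seminorm. It vanishes on $\mathcal Z$-measurable variables, is at most $2\|\xi\|_\infty$, and decreases as $\mathcal Z$ grows. If $|\xi|\le1$, then*
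$$\mathbb E\operatorname{Var}(\xi\mid\mathcal Z)\le\tfrac12\Phi(\xi\mid\mathcal Z).\tag{3.2}$$
*If the conditional law of $\xi$ lies in an interval of length less than 4, then*
$$\frac14\int_0^4H\big(\lfloor(\xi+x)/4\rfloor\ \big|\ \mathcal Z\big)\,dx=\tfrac14\Phi(\xi\mid\mathcal Z).\tag{3.3}$$

*Proof.* We work under the conditional law, with distribution function $F$. Direct integration gives
$$H_2(p)=\frac1{\ln2}\int_0^1\frac{\min\{(1-\lambda)p,\ \lambda(1-p)\}}{\lambda(1-\lambda)}\,d\lambda$$
and
$$\int\min\{(1-\lambda)F,\ \lambda(1-F)\}\,dy=\min_{y_0}\mathbb E\big[(1-\lambda)(y_0-\xi)_++\lambda(\xi-y_0)_+\big].$$
The last expression is subadditive and positively homogeneous in $\xi$. Changing the sign of $\xi$ exchanges $\lambda$ and $1-\lambda$. Hence $\Phi$ is a seminorm. Monotonicity in $\mathcal Z$ follows from the concavity of $H_2$, and the other two properties are immediate.

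If $\xi'$ is an independent copy of $\xi$, then $H_2(p)\ge4p(1-p)$ gives
$$\int H_2(F)\,dy\ge2\mathbb E|\xi-\xi'|\ge\mathbb E|\xi-\xi'|^2=2\operatorname{Var}\xi.$$
This is (3.2). In (3.3), at most one threshold of the quantizer meets the interval. As $x$ runs over $[0,4)$, the thresholds sweep the line exactly once. ∎

**Lemma 3.3.** *There are constants $M_0,M_1$ such that, for every stationary disturbance, every $N\ge2$ and all pairwise coprime $b_1,\dots,b_N\in\mathcal P$,*
$$\sum_{j=1}^N\mathcal E(b_j,\delta)\le M_1\big(R(\delta)+N^2\Gamma^{1/2}\delta^{2\alpha}\big),\qquad\Gamma=\max_j\prod_{i\ne j}\frac{M_0}{|\operatorname{Res}(b_i,b_j)|}.\tag{3.4}$$

*Proof.* The proof has three steps.

*Step 1: Separating filters.* For $i\ne j$, solve $b_ic_{ji}\equiv(s+1)^{2k}$ modulo $b_j$, with $\deg c_{ji}<k$. This linear system has bounded entries and determinant $\pm\operatorname{Res}(b_i,b_j)$. Hence the impulse response of $F_{ji}=b_ic_{ji}/(s+1)^{2k}$ is bounded by $Me^{-t/2}/|\operatorname{Res}(b_i,b_j)|$.

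Put $F_j=\prod_{i\ne j}F_{ji}$. For $M_0$ large enough, we have $\Gamma\ge1$ and
$$\|F_j\|\le\Gamma,\qquad\sup_t\sum_{l\in\mathbb Z}|F_j(l\tau-t)|\le\Gamma.\tag{3.5}$$
The filter $F_j$ annihilates $V_{b_i}$ for $i\neq j$, and $F_j-1$ annihilates $V_{b_j}$.

Let $u_j=F_j*d$, and let $\varepsilon=M\Gamma\delta^{4\alpha}$ with $M$ large. We may assume $\varepsilon\le1/4$, because otherwise (3.4) follows from $\mathcal E\le1$.

For each $j$ fix any $\nu_j\in\mathcal J(\mu)$. Let $\mathcal Z^j_t$ be the filtration of plant $b_j$ under $\nu_j$, and put $\Phi_j=\Phi(d(0)\mid\mathcal Z^j_0)$. By Lemma 3.1, the following variables are $\varepsilon$-known to plant $j$ at time $t$:
$$u_i(t)\ \ (i\ne j),\qquad u_j(t)-d(t),\qquad d(t-m\tau)-\sum_ic_id(t-s_i).$$
Stationarity and monotonicity give $\Phi(d(t-s_i)\mid\mathcal Z_t^j)\le\Phi_j$. The seminorm property then yields
$$\Phi(u_j(t)\mid\mathcal Z^j_t)\ge\Phi_j-2\varepsilon,\qquad\Phi(u_j(t-m\tau)\mid\mathcal Z^j_t)\le8^{-m}\Phi_j+4\varepsilon.\tag{3.6}$$
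Moreover, with $L=\lceil\log(1/\varepsilon)\rceil$, the variable $u_j(t)$ is $3\varepsilon$-known at time $t+L\tau$.

*Step 2: An upper bound on the information.* For $x\in[0,4)$, define
$$q_i(l)=\lfloor(u_i(l\tau)+x)/4\rfloor,$$
and let $Q$ be the array of these integers for $1\le i\le N$, $1\le l\le T$. For fixed $x$ it is a function of $d$ alone. All entropies and expectations below are computed for fixed $x$ and then averaged over $x$.

Quantizing two numbers at distance $\rho$ gives integers at mean distance $\rho/4$. An integer variable with mean absolute value $\rho$ has entropy at most
$$\beta(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho+\rho.$$
Indeed, the geometric law bounds the entropy of the magnitude, and the sign adds at most $\rho$. The function $\beta$ is concave and increasing.

Let $g$ be admissible in Definition 2 on $[0,T\tau]$, and extend it by zero. By (3.5),
$$\sum_{l=1}^T\mathbb E\big|u_i(l\tau)-(F_i*g)(l\tau)\big|\le\Gamma T\tau\delta+O(1)\le T\varepsilon+O(1).$$
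The bounded term comes from the values of $d$ before time zero. Quantizing $F_i*g$ and applying Jensen's inequality, we get $H(Q\mid g)\le TN\beta(\varepsilon)+o(T)$. Since $H(Q)\le I(d;g)+H(Q\mid g)$,
$$\limsup_{T\to\infty}T^{-1}H(Q)\le\tau R(\delta)+N\beta(\varepsilon).\tag{3.7}$$

*Step 3: A lower bound on the information.* Order the entries of $Q$ first by time and then by plant index. Let $Q_{<(l,j)}$ denote the entries preceding $q_j(l)$. Fix $j$, work under $\nu_j$, and abbreviate $\mathcal F_l=\mathcal Z^j_{l\tau}$.

By Step 1 there are integers $\tilde q_i(l)$ with $\mathbb E|q_i(l)-\tilde q_i(l)|\le\varepsilon$. They are $\mathcal F_l$-measurable for $i\ne j$, and $\mathcal F_{l+L}$-measurable for $i=j$. Let $\Delta$ be the array of all the differences $q_i(l)-\tilde q_i(l)$. Then
$$H(\Delta)\le TN\beta(\varepsilon),\qquad H(q_j(l)\mid\mathcal F_{l+L})\le\beta(\varepsilon).$$

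The array $Q_{<(l,j)}$ is determined by $\mathcal F_l$, $\Delta$ and $q_j(l-1),\dots,q_j(l-L)$. Therefore
$$H(q_j(l)\mid Q_{<(l,j)})\ge H(q_j(l)\mid\mathcal F_l)-\sum_{m=1}^LH(q_j(l-m)\mid\mathcal F_l)-I(q_j(l);\Delta\mid\mathcal F_l).\tag{3.8}$$

The variable $u_j(t)$ is $(1+\varepsilon)$-known at time $t$, so (3.3) applies to it at all times from $t$ on. By (3.6), the first two terms on the right of (3.8) together are at least
$$\tfrac14\big(1-\tfrac17\big)\Phi_j-(L+1)\varepsilon.$$
For the last term, the chain rule gives
$$I(q_j(l);\Delta\mid\mathcal F_l)\le H(\Delta\mid\mathcal F_l)-H(\Delta\mid\mathcal F_{l+L})+H(q_j(l)\mid\mathcal F_{l+L}).$$
Summed over $l$, this telescopes to at most $LH(\Delta)+T\beta(\varepsilon)$. Since $L\beta(\varepsilon)\le M\sqrt\varepsilon$,
$$\frac1T\sum_{l=1}^TH(q_j(l)\mid Q_{<(l,j)})\ge\frac3{14}\Phi_j-MN\sqrt\varepsilon.$$

The left side depends only on $\mu$, and its sum over $j$ is $H(Q)/T$. Comparison with (3.7) gives
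$$\sum_j\Phi_j\le M\big(R(\delta)+N^2\sqrt\varepsilon\big).$$
Now apply (3.2) and take the supremum over each $\nu_j$. ∎

## 4 Transmission zero condition with general disturbance

For a linear exosystem, the condition of [1, Lemma 2.2] on the unstable zeros reads $\det b(G)\ne0$. The next theorem gives a quantitative condition of the same form for every stationary disturbance.

**Theorem 4.1.** *For every stationary disturbance, every $0<\delta\le1/2$ and every integer $N\ge2$, there is a real matrix $G$ of order $kN$, with $\sigma(G)\subset\Lambda$, such that for all $b\in\mathcal P$,*
$$|\det b(G)|>M^N\delta^\alpha\quad\Longrightarrow\quad\mathcal E(b,\delta)\le\frac{M\,(R(\delta)+\delta^\alpha)}N.\tag{4.1}$$

*Proof.* Let $E$ be the set of $b\in\mathcal P$ with $\mathcal E(b,\delta)>M_1(R(\delta)+\delta^\alpha)/N$. We find a product $p$ of $N$ members of $\mathcal P$ such that $|\operatorname{Res}(b,p)|\le M^N\delta^\alpha$ on $E$. Its companion matrix then serves as $G$, because $|\det b(G)|=|\operatorname{Res}(b,p)|$.

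Suppose that $E$ does not contain $N$ pairwise coprime members. Take the product of a maximal pairwise coprime subfamily, and complete it with arbitrary factors from $\mathcal P$. Every member of $E$ then shares a root with $p$.

Otherwise, choose $b_1,\dots,b_N\in E$ so that $\prod_{i<j}|\operatorname{Res}(b_i,b_j)|$ is at least half of its supremum over $E^N$. Lemma 3.3 forces $N^2\Gamma^{1/2}\delta^{2\alpha}>\delta^\alpha$. So for some $j$,
$$\prod_{i\ne j}|\operatorname{Res}(b_i,b_j)|\le M_0^{N-1}N^4\delta^{2\alpha}.$$
By the choice of the tuple, replacing $b_j$ with any $b\in E$ at most doubles this product. Take $p$ to be $\prod_{i\ne j}b_i$ times one further member of $\mathcal P$. Resultants are bounded on $\mathcal P\times\mathcal P$, so $p$ has the required property. ∎

**Theorem 4.2.** *For every stationary disturbance and $0<\delta\le1/2$,*
$$\int_{\mathcal P}\mathcal E(b,\delta)\,db\le M\Big(\frac{R(\delta)}{\log(1/\delta)}+\delta^{\alpha/(4k)}\Big).\tag{4.2}$$
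*In particular, $\int_{\mathcal P}\mathcal E(b,0)\,db\le M\,\underline{\dim}\,d$.*

*Proof.* Integrating first over the constant coefficient shows that $\int_{\mathcal P}|b(z)|^{-1/2}db\le M$ for every $z\in\mathbb C$. Hölder's inequality over the $kN$ eigenvalues of $G$ gives
$$\int_{\mathcal P}|\det b(G)|^{-1/(2kN)}\,db\le M.$$
Put $\Theta=M(R(\delta)+\delta^\alpha)$, with $M$ as in (4.1). By Markov's inequality and Theorem 4.1,
$$\operatorname{meas}\{b\mid\mathcal E(b,\delta)>\Theta/N\}\le M\delta^{\alpha/(2kN)},\qquad N\ge2.$$

For $0<\epsilon\le\Theta$, take $N=1+\lceil\Theta/\epsilon\rceil\le3\Theta/\epsilon$. The set $\{\mathcal E>\epsilon\}$ then has measure at most $M\delta^{\alpha\epsilon/(6k\Theta)}$. For $\epsilon>\Theta$, the choice $N=2$ gives the bound $M\delta^{\alpha/(4k)}$. Integration over $0<\epsilon\le1$ proves (4.2). The last assertion follows from $\mathcal E(b,0)\le\mathcal E(b,\delta)$. ∎

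We need three facts from potential theory [15, Theorems 3.5.1, 5.5.2 and 5.5.4].

- If $\lambda$ is a probability measure with compact support, the set where $\int\log|z-\zeta|\,d\lambda(\zeta)=-\infty$ is polar.
- A monic polynomial $p$ satisfies $\max_K|p|\ge(\operatorname{cap}K)^{\deg p}$ on every nonempty compact set $K$.
- Such a set $K$ admits monic polynomials $f_l$ of degree $l$, with roots in $K$, such that $\max_K|f_l|^{1/l}\to\operatorname{cap}K$.

Polar sets have Hausdorff dimension zero, and countable unions of Borel polar sets are polar.

**Theorem 4.3.** *Suppose that a stationary disturbance satisfies $\underline{\dim}\,d=0$. Then there is a polar set $\Sigma$ with the following property. If $b$ is a real monic polynomial of any positive degree, with all roots in $\{\operatorname{Re}s>0\}\setminus\Sigma$, then $\mathcal E(b,\delta)\to\mathcal E(b,0)=0$ as $\delta\to0$.*

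*Proof.* Countably many families $\mathcal P$ cover all these polynomials, so it suffices to treat one family. Choose $\delta_l\to0$ and integers $N_l$ such that
$$\frac{1+R(\delta_l)}{N_l}\to0,\qquad\frac{N_l}{\log(1/\delta_l)}\to0.$$
Let $p_l$ be the characteristic polynomial supplied by Theorem 4.1. After passing to a subsequence, $(M^{N_l}\delta_l^\alpha)^{1/(kN_l)}\le2^{-2^l}$. Define
$$U(z)=\sum_{l\ge1}\frac{2^{-l}}{kN_l}\log|p_l(z)|,\qquad\Sigma=\{U=-\infty\}.$$
This is the potential of a probability measure on $\Lambda$, so $\Sigma$ is polar.

If $\mathcal E(b,0)>0$, then the premise of (4.1) fails for all large $l$. For these $l$,
$$\frac1{kN_l}\sum_{b(z)=0}\log|p_l(z)|\le-2^l.$$
Hence $\sum_{b(z)=0}U(z)=-\infty$, and some root of $b$ lies in $\Sigma$. The convergence as $\delta\to0$ follows from Lemma 2.1(ii). ∎

## 5 Disturbances hidden by the zeros

We now show that these bounds have the right order. A single construction gives all the lower bounds. It expands the modes $e^{zt}$, $z\in K$, in a Newton series, and drives each coefficient with a bounded number of bits per unit time.

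Put $\gamma=\frac12\min_{z\in\Lambda}\operatorname{Re}z$.

**Lemma 5.1.** *For every nonempty compact $K\subset\Lambda$ there are jointly stationary processes $d,g_1,g_2,\dots$ with paths in $\mathbb D$ such that:*

*(i) for the disturbance $d$, $\mathcal E(b,0)\ge c$ whenever $b$ has a root in $K$;*

*(ii) $h(g_N)\le MN$;*

*(iii) $|d-g_N|\le\varrho_N$, where $\varrho_N\le2^{-N/2}$ and $\limsup_N\varrho_N^{2/N}\le\operatorname{cap}K/\gamma$.*

*The constants depend only on $\Lambda$.*

*Proof.* Cover $K$ by a bounded number of compact subsets of diameter at most $\gamma/2$. It suffices to treat each subset and mix the resulting laws with equal weights. Indeed, entropy is affine in the law, and the error under a mixture is at least the weight of a component times the error under that component. So assume $\operatorname{diam}K\le\gamma/2$.

*Step 1: An expanding matrix.* List the roots of the polynomials $f_1,f_2,\dots$ from Section 4 consecutively as $\zeta_0,\zeta_1,\dots$. Put
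$$\rho_j=\max\Big\{2^{-j^2},\ \max_{z\in K}\prod_{i<j}\frac{|z-\zeta_i|}\gamma\Big\},\qquad\gamma_j=\gamma\sqrt{\rho_{j+1}/\rho_j}.$$
Then $\rho_0=1$ and $\rho_{j+1}\le\rho_j/2$. Also $\limsup\rho_j^{1/j}\le\operatorname{cap}K/\gamma$, since the incomplete last block of roots has length $o(j)$.

On complex sequences define $(Zx)_j=\zeta_jx_j+\gamma_jx_{j+1}$, $j\ge0$. It is bounded by $M$ on $\ell^1$ and on $\ell^\infty$. Expand $e^{-tZ}$ about its diagonal part, and use $\operatorname{Re}\zeta_j\ge2\gamma$ and $\gamma_j\le\gamma$. For $t\ge0$ this gives, in both norms,
$$\|e^{-tZ}\|\le e^{-\gamma t},\qquad|(e^{-tZ})_{0j}|\le e^{-2\gamma t}\sqrt{\rho_j}\,\frac{(\gamma t)^j}{j!}.\tag{5.1}$$
For $z\in K$, the vector $e^{(z)}$ with entries $e^{(z)}_j=\prod_{i<j}(z-\zeta_i)/\gamma_i$ satisfies
$$Ze^{(z)}=ze^{(z)},\qquad e^{(z)}_0=1,\qquad\|e^{(z)}\|_1\le\sum_j\sqrt{\rho_j}\le4.\tag{5.2}$$

*Step 2: A stationary sequence.* Let $\mathbb X$ be the compact cube of sequences whose real and imaginary parts lie in $[-1,1]$. Consider the Markov chain on $\mathbb X$
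$$X_{l+1}=e^ZX_l-a_l,\qquad a_l=\lfloor e^ZX_l+U_l\rfloor.\tag{5.3}$$
The floor acts on every real and imaginary coordinate, and these coordinates of $U_l$ are independent and uniform on $[0,1)$.

Start the chain at time $-T$ from the uniform product law, and set $X_l=0$ for $l<-T$. Average the path laws over $T$ and take a weak limit point. This gives a stationary sequence $(X_l)_{l\in\mathbb Z}$. The differences $a_l=e^ZX_l-X_{l+1}$ still have Gaussian integer entries bounded by $M$, since this condition is closed.

We claim that for each $\xi\in\ell^1$ two copies $X,X'$ of this sequence can be coupled so that
$$\mathbb P\big(X'_l=X_l+e^{lZ}\xi\ \text{ for all }l\le1\big)\ge1-M\|\xi\|_1.\tag{5.4}$$
For the chains started at $-T$, couple the initial laws so that the relation holds at $l=-T$ except with probability $\|e^{-TZ}\xi\|_1$. Then use the same $U_l$ in both chains. If the relation holds at time $l$, the two roundings differ with probability at most $2\|e^{(l+1)Z}\xi\|_1$. By (5.1), these probabilities sum to at most $M\|\xi\|_1$, uniformly in $T$. The relation on any finite range of times is a closed event, so the bound passes to a weak limit of the averaged couplings. This proves (5.4).

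*Step 3: The disturbance.* Let $\chi(t)=(1-|t|)_+$, and let $\theta$ be uniform on $[0,1)$ and independent of $X$. Define the stationary process
$$d(t)=c_1\operatorname{Re}\sum_l\chi(t+\theta-l)\,\big(e^{(t+\theta-l)Z}X_l\big)_0.\tag{5.5}$$
For small $c_1$ its paths lie in $\mathbb D$.

Let $z\in K$ be a root of $b$. Condition on $\theta$ and apply (5.4) with $\xi=c_2e^{-z\theta}e^{(z)}$. By (5.2), a small $c_2$ makes the probability in (5.4) at least $1/2$. On that event the two disturbances satisfy
$$d'(t)-d(t)=c_1c_2\operatorname{Re}e^{zt},\qquad t\le0.$$
They produce the same past output, while their present values differ by $c_1c_2$. Since they have the same law, every causal estimate has mean-square error at least $(c_1c_2)^2/8$. This proves (i).

By (5.1) and (5.3), $X_l=\sum_{m\ge0}e^{-(m+1)Z}a_{l+m}$. In this series, replace by zero all digit entries of index $j\ge N$, and define $g_N$ from the result by (5.5). For small $c_1$, independent of $N$, its paths lie in $\mathbb D$.

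The process $g_N$ is a factor of the unit suspension of a stationary sequence with at most $M^N$ symbols, which gives (ii). Finally, (5.1) implies
$$\sum_{j\ge N}|(e^{-tZ})_{0j}|\le\sqrt{\rho_N}\,e^{-\gamma t}.$$
Hence $|d-g_N|\le Mc_1\sqrt{\rho_N}$, and (iii) holds with $\varrho_N=\sqrt{\rho_N}$ for small $c_1$. ∎

**Theorem 5.1.** *For every $h_0>0$ and $0<\delta\le1/2$, there is a stationary disturbance of entropy at most $h_0$, and hence with $R\le h_0$, such that*
$$\mathcal E(b,\delta)\ge c\min\Big\{1,\frac{h_0}{\log(1/\delta)}\Big\}\qquad\text{for all }b\in\mathcal P.$$

*Proof.* Apply Lemma 5.1 with $K=\Lambda$. Choose $N\le M\log(1/\delta)$ so that $|d-g_N|\le c_3\delta$, where $c_3$ is a small constant.

Take $g_N$ as the disturbance and $P_b(d-g_N)$ as the noise, which is bounded by $\delta$. The measurement is then $P_bd$. By Lemma 5.1(i), the root-mean-square error in $g_N(0)$ is at least $\sqrt c-c_3\delta\ge\sqrt c/2$.

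Now mix this law with the zero disturbance, giving it the weight $\min\{1,h_0/(MN)\}$. The entropy is at most $h_0$, and the error is at least this weight times $c/4$. ∎

For a compact set $K$, put
$$\operatorname{Cap}K=\frac1{1+\log^+(1/\operatorname{cap}K)},$$
with the value zero when $K$ is polar.

**Theorem 5.2.** *There are constants $\epsilon_0,c,M>0$, depending only on $\Lambda$, such that the following holds for every nonempty compact $K\subset\Lambda$ and $0<\epsilon\le\epsilon_0$. Say that a stationary disturbance defeats $K$ if $\mathcal E(b,0)\ge\epsilon$ for every real monic $b$ that has all its roots in $\Lambda$ and at least one in $K$.*

*(i) Every disturbance that defeats $K$ satisfies $\underline{\dim}\,d\ge c\,\epsilon\operatorname{Cap}K$.*

*(ii) Some disturbance that defeats $K$ satisfies $\overline{\dim}\,d\le M\epsilon\operatorname{Cap}K$.*

*Proof.* For (i) we may assume $\operatorname{cap}K>0$. Apply Theorem 4.1 with $k=2$, $n=3$ and $N=1+\lceil M(R(\delta)+1)/\epsilon\rceil$. The conclusion of (4.1) fails for each $b=(s-z)(s-\bar z)$ with $z\in K$. So the characteristic polynomial $p$ of $G$, which is real and has degree $2N$, satisfies $|p(z)|^2\le M^N\delta^\alpha$ on $K$. Hence
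$$(\operatorname{cap}K)^{4N}\le M^N\delta^\alpha,\qquad\text{and so}\qquad\log(1/\delta)\le\frac{MN}{\operatorname{Cap}K}.$$
Letting $\delta\to0$ proves (i).

For (ii), let $\epsilon_0\le1$ be the constant in Lemma 5.1(i). Mix the law from that lemma, with weight $\epsilon/\epsilon_0$, with the zero process. The mixture defeats $K$. By Lemma 2.1(iii), it has $R(\delta)\le M\epsilon N$ whenever $2\varrho_N\le\delta$. Lemma 5.1(iii) then gives
$$\overline{\dim}\,d\le\frac{M\epsilon}{\max\{1,\log(\gamma/\operatorname{cap}K)\}}\le M\epsilon\operatorname{Cap}K.\qquad∎$$

**Remark 5.1.** Theorem 5.2 shows that Theorem 4.3 is sharp in two ways. Every compact polar subset of the open right half-plane is defeated by a disturbance of dimension zero. A whole disc is defeated, for small $\epsilon$, by a disturbance of arbitrarily small positive dimension.

## 6 Observer design with unknown disturbance dynamics

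We return to a single signal. Let $d$ be 1-Lipschitz on $[0,\infty)$ with $|d|\le1$, and extend it by a constant to negative times. We say that $d$ *has law $\mu$* if the empirical distribution of its translates over $[0,T]$ converges weakly to $\mu$. Almost every path of a stationary ergodic disturbance has the law of that disturbance. Write
$$\|f\|_{\rm av}^2=\limsup_{T\to\infty}\frac1T\int_0^T|f(t)|^2dt.$$

The observer has an order parameter $m$ and a bandwidth $\omega$. It is chosen by the following scheme.

- Split (3.1) as $K_\omega(s)=K_-(s)+C_+(s-A_+)^{-1}B_+$, where $K_-$ is stable and $-A_+$ is Hurwitz.
- Generate $r$ by (2.1), and generate $v_i=(s+1)^{-i}r$ for $1\le i\le m$.
- Let $\phi$ be the column of all monomials in $v_1,\dots,v_m$ of degree at most $m$.

The estimate is
$$\begin{cases}\dot\Psi=-\Psi A_++\phi\,C_+,&\Psi(0)=0,\\ \dot\pi=\phi\,(K_-r)-\Psi B_+r,&\pi(0)=0,\\ \dot W=\phi\phi^\top+\mathrm{Id}/m,&W(0)=\mathrm{Id},\\ \hat d=\phi^\top W^{-1}\pi.&\end{cases}\tag{6.1}$$

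The ingredients are classical. Linear filters followed by a polynomial go back to Wiener; see [16]. The update is online ridge regression [17]. The state $\Psi$ is an adjoint filter, as in [18], which allows training against the noncausal inverse without a delay line.

**Theorem 6.1.** *Suppose that Assumption 2.1 holds and that $d$ has law $\mu$. Let $\delta\ge0$ and $\epsilon>0$. There is $m_0=m_0(\mu,b,n,\delta,\epsilon)$ such that, for all $m\ge m_0$ and $\omega\ge1$, the estimate $\hat d$ is bounded and*
$$\|d-\hat d\|_{\rm av}\le\sqrt{\mathcal E(b,\delta)}+M\Big(\frac1\omega+\omega^n\delta\Big)+\epsilon.\tag{6.2}$$
*This holds for every initial state of the plant, every control, and every noise for which (2.2) holds.*

*Proof.* By (2.2), the signals $r$, $\phi$ and $\Psi$ are bounded. Since $W(t)\ge(1+t/m)\mathrm{Id}$ and $\pi$ grows at most linearly, $\hat d$ is bounded.

Let $\zeta$ be the bounded solution of $\dot\zeta=A_+\zeta+B_+r$, and put $d^\sharp=K_-r+C_+\zeta$. The proof of Lemma 3.1(i), which is valid for every $\delta\ge0$, gives
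$$\limsup_{t\to\infty}|d^\sharp-d|\le M(1/\omega+\omega^n\delta).\tag{6.3}$$
Differentiation shows that $\pi_*=\pi+\Psi\zeta$ equals $\int_0^t\phi\,d^\sharp$. With $\vartheta_*=W^{-1}\pi_*$, it follows that $\hat d-\phi^\top\vartheta_*=O(1/t)$.

The function $V=\min_\vartheta(\vartheta^\top W\vartheta-2\vartheta^\top\pi_*)=-\pi_*^\top W^{-1}\pi_*$ satisfies $V(0)=0$ and
$$\dot V=(\phi^\top\vartheta_*)^2-2d^\sharp\phi^\top\vartheta_*+|\vartheta_*|^2/m.$$
Consequently, for every constant vector $\vartheta$,
$$\int_0^T|\phi^\top\vartheta_*-d^\sharp|^2dt\le\int_0^T|\phi^\top\vartheta-d^\sharp|^2dt+\Big(1+\frac Tm\Big)|\vartheta|^2.\tag{6.4}$$

By Lemma 2.1(i), each $\nu\in\mathcal J(\mu)$ admits a polynomial $f$ with
$$\mathbb E_\nu|d(0)-f|^2<\mathcal E(b,\delta)+\epsilon^2/4.$$
This is an open condition on $\nu$, so finitely many polynomials serve for all $\nu$. Choose $m_0$ so that, for $m\ge m_0$, each of them equals $\phi^\top\vartheta$ with $|\vartheta|^2/m\le\epsilon^2/4$.

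Every sequence $T\to\infty$ has a subsequence along which the empirical law of $(d,\eta)$ converges to some $\nu\in\mathcal J(\mu)$. Exponentially decaying terms do not affect the averages. Use the polynomial belonging to $\nu$ in (6.4), and apply (6.3) twice. This gives (6.2). ∎

**Remark 6.1.** For $0<\delta\le1/2$, the choice $\omega=\delta^{-1/(n+1)}$ makes the middle term of (6.2) at most $M\delta^{1/(n+1)}$. The bounds of Section 4 therefore carry over to the observer (6.1) as $m\to\infty$. The observer uses neither $\mu$, nor $R$, nor the matrix $G$ of Theorem 4.1, and it needs no excitation condition.

## 7 Output feedback

Choose $K_c$ and $L_o$ so that $A+BK_c$ and $A-L_oC$ are Hurwitz, and set
$$u=-\hat d+K_c\hat x,\qquad\dot{\hat x}=(A+BK_c)\hat x+L_o(y-C\hat x).\tag{7.1}$$

**Theorem 7.1.** *Under the assumptions of Theorem 6.1, the closed loop (1.1), (6.1), (7.1) has bounded $x$, $\hat x$ and $u$, and*
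$$\|x\|_{\rm av}+\|x-\hat x\|_{\rm av}\le M_2\big(\|d-\hat d\|_{\rm av}+\|w\|_\infty\big),$$
*where $M_2$ depends only on the plant, $K_c$ and $L_o$.*

*In particular, suppose that $\underline{\dim}\,d=0$ and that the unstable zeros avoid the set $\Sigma$ of Theorem 4.3. Then $\|x\|_{\rm av}$ can be made as small as desired by choosing $\omega$ and $m$, for all sufficiently small noise.*

*Proof.* The control cancels in $r$, so Theorem 6.1 applies in closed loop. With $\tilde x=x-\hat x$,
$$\dot{\tilde x}=(A-L_oC)\tilde x+B(d-\hat d)-L_ow,\qquad\dot x=(A+BK_c)x-BK_c\tilde x+B(d-\hat d).$$
This is a Hurwitz cascade with bounded inputs. Its $L^2$ gain gives the estimate. For the last assertion, choose first $\omega$, then $\delta$, and then $m$ in (6.2). ∎

## 8 An example

Consider
$$\dot x_1=x_2,\qquad\dot x_2=d+u,\qquad y=zx_1-x_2+w,\qquad z\in[1,2].$$
The case $z=1$ is the example of an unobservable system in [1, Section 2]. Here $b=s-z$, and we take three disturbances in $\mathbb D$.

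a) Let $d$ be a continuous function of a stationary solution of a locally Lipschitz differential equation on a compact subset of a Euclidean space. The dynamics may be chaotic and unknown. Then $R\le h(d)<\infty$ [19, Theorem 7.15], and the error averaged over $z$ is $O(1/\log(1/\delta))$. By Theorem 5.1, no better order holds uniformly over disturbances with a given positive entropy bound.

b) Let $d$ interpolate linearly any stationary sequence of real samples taken at rate $\lambda$, with a uniformly random clock phase. Its entropy may be infinite, but quantizing the samples shows that $\overline{\dim}\,d\le\lambda$. The noise-free error averaged over $z$ is therefore at most $M\lambda$.

c) Let $d(t)=\frac12\sum_la_l\chi(t+\theta-l)$, with independent fair signs $a_l$ and with $\chi,\theta$ as in (5.5). Then $R\le1$, so the averaged error of (6.1) tends to zero with the noise when $m$ is large and $\omega$ is chosen as in Remark 6.1.

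No stable linear time-invariant observer achieves this in case c). Its noise-free error is $Sd$ for a causal stable filter with $S(z)=1$, and the mean-square error equals $\frac14\|S*\chi\|_{L^2}^2$. The function $S*\chi$ is supported in $[-1,\infty)$, and its Laplace transform at $z$ is at least 1. By the Cauchy–Schwarz inequality, the error is at least $ze^{-2z}/2\ge e^{-4}$ for every $z\in[1,2]$.

## 9 Conclusions

For a known plant and a bounded Lipschitz stationary disturbance, the obstruction from unstable zeros is controlled by the rate–distortion function of the disturbance at the noise level. The plant-averaged error obeys (1.2), whose first term is order-sharp in the worst case. In the noise-free limit, logarithmic capacity measures which sets of zeros a disturbance of given dimension can defeat. One finite-dimensional observer scheme approaches the upper bounds without a disturbance model.

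The results concern mean-square and time-averaged errors. They do not bound the peak error, the transient, or the order $m_0$. The lower bounds allow non-ergodic laws, and the constants have not been optimized. Bounding $m_0$ and treating uncertain plants remain open.

## References

[1] H. Feng and B.-Z. Guo, Extended dynamics observer for linear systems with disturbance, arXiv:2011.06383, 2020.

[2] J. Han, From PID to active disturbance rejection control, *IEEE Trans. Ind. Electron.* 56 (2009), 900–906.

[3] B. A. Francis and W. M. Wonham, The internal model principle of control theory, *Automatica* 12 (1976), 457–465.

[4] M. L. J. Hautus, Strong detectability and observers, *Linear Algebra Appl.* 50 (1983), 353–368.

[5] M. M. Seron, J. H. Braslavsky and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*, Springer, 1997.

[6] G. Marro, D. S. Bernstein and E. Zattoni, Geometric methods for unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems with feedthrough terms, *Proc. IEEE CDC*, 2010.

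[7] A. Ansari and D. S. Bernstein, Input estimation for nonminimum-phase systems with application to acceleration estimation for a maneuvering vehicle, *IEEE Trans. Control Syst. Technol.* 27 (2019).

[8] M. Bin and L. Marconi, Model identification and adaptive state observation for a class of nonlinear systems, *IEEE Trans. Automat. Control* 66 (2021); arXiv:2010.05251.

[9] M. Rosenblatt, *Gaussian and Non-Gaussian Linear Time Series and Random Fields*, Springer, 2000.

[10] M. S. Derpich, M. Müller and J. Østergaard, The entropy gain of linear time-invariant filters and some of its implications, arXiv:1512.03655, 2015.

[11] F. Ledrappier and L.-S. Young, The metric entropy of diffeomorphisms, Part II, *Ann. of Math.* 122 (1985), 540–574.

[12] T. Kawabata and A. Dembo, The rate-distortion dimension of sets and measures, *IEEE Trans. Inform. Theory* 40 (1994), 1564–1572.

[13] E. Lindenstrauss and M. Tsukamoto, From rate distortion theory to metric mean dimension: variational principle, *IEEE Trans. Inform. Theory* 64 (2018), 3590–3609.

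[14] I. Klein, B. Mangold and M. Doll, Cumulative paired φ-entropy, *Entropy* 18 (2016), 248.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] S. Boyd and L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, *IEEE Trans. Circuits Syst.* 32 (1985), 1150–1161.

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[18] E. A. Wan, Adjoint LMS: an efficient alternative to the filtered-x LMS and multiple error LMS algorithms, *Proc. IEEE ICASSP*, 1996.

[19] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.
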